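# A Counting Proof That the Maximal Information Coefficient Characterizes Independence

Claude

*Autonomous unpublished manuscript*

## 1 Overview

Reshef et al. introduced the maximal information coefficient (MIC) in [1]. Their main theorem (Theorem 1 of the Supporting Online Material) says that the score tends to 0 on independent data and stays away from 0 on dependent data. This note does the following:

- It recalls the definition of MIC. (Section 2)
- It reproves the theorem, replacing the difficult half by a symmetry observation and a union bound over tables of cell counts. (Section 3)
- It obtains two statements that go beyond the original:
  - The theorem holds for exact MIC, with almost sure convergence, for arbitrary real random variables, whenever the permitted number of grid cells $B(n)$ is $o(n)$. (Theorem 1)
  - The condition $B(n)=o(n)$ is necessary. (Theorem 2)

**Earlier proofs.** In [1], the independent case is proved in probability, for continuous variables and $B(n)=O(n^{1-\varepsilon})$, and only for the heuristic ApproxMIC. That proof follows the algorithm step by step. It uses a reduction to random permutations, a bound on run lengths, Chernoff bounds under negative dependence, and a cited expansion of the error in empirical mutual information.

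Reshef et al. [2] later stated that exact MIC converges to a population value for the same range of $B(n)$. Lazarsfeld and Johnson [3] found an error in that argument, which affects the independent case too. They repaired it for $B(n)=O(n^\alpha)$ with $\alpha<1/2$, a range that excludes the default $n^{0.6}$. Their proof rounds every grid to a fine master grid, treats heavy and light cells by separate Chernoff bounds, and applies quantitative continuity estimates for mutual information. It also identifies the limit for dependent data, which neither the theorem of [1] nor this note does.

The proof below needs no master grid, no concentration of cell counts, no perturbation estimate and no analysis of an algorithm.

**Sources of the ideas.** Lemma 3.1 is the textbook estimate of the method of types [4, Section 11.1], with its usual proof. Gretton and Györfi [5], building on Tusnády [6], used this method for independence tests on partitions fixed in advance. The ratio in (2) below is the classical probability in Fisher's exact test. Reading its logarithm as mutual information, with a charge for specifying the table, is familiar from description-length criteria such as those of Boullé [7] and Newman, Cantwell and Young [8]. The argument for dependent data is that of [1], with ordinary continuity replacing the error expansion. The contribution here is to observe that counting tables controls all the data-dependent grids in MIC at once.

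## 2 Main definitions

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ of real random variables, and let $D_n$ consist of the first $n$ of them.

A *$k$-by-$\ell$ grid* cuts the horizontal axis into $k$ intervals (columns) and the vertical axis into $\ell$ intervals (rows), each numbered in increasing order. We always take $k,\ell\ge2$. Rows and columns need not contain any data.

For an array $a$ of nonnegative integers with sum $n$, write $H(a)$ for the Shannon entropy of $a/n$. A *table* is such an array $N$ indexed by $[k]\times[\ell]$. If its column sums are $c$ and its row sums are $r$, its mutual information is
$$I(N)=H(c)+H(r)-H(N).$$
Let $N_G$ be the table that counts the points of $D_n$ in each cell of a grid $G$.

**Definition 2.1** ([1]). Given an integer $B=B(n)\ge4$,
$$\mathrm{MIC}(D_n)=\max_{k\ell\le B}\ \max_{G\text{ a }k\text{-by-}\ell\text{ grid}}\ \frac{I(N_G)}{\log\min\{k,\ell\}}.$$

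*Remark 2.2.* The definition in [1] has a real $B$ and the strict inequality $k\ell<B$, which amounts to using $\lceil B\rceil-1$ here. ApproxMIC maximizes the same score over only some of the grids with at most $B$ cells. All we need to know about it is that $0\le\mathrm{ApproxMIC}\le\mathrm{MIC}$.

## 3 Proofs

### 3.1 Preliminaries

The *type* of a word of length $n$ over a finite alphabet is the array counting how often each letter appears. Let $T(a)$ be the set of words of type $a$. In particular, a table is a type over the alphabet $[k]\times[\ell]$. Set
$$K=\binom{n+B}{B}.$$
An alphabet of $d\le B$ letters has $\binom{n+d-1}{d-1}\le K$ types. The next lemma says that entropy determines $|T(a)|$ up to this same factor.

**Lemma 3.1.** *Every type $a$ over an alphabet of at most $B$ letters satisfies*
$$2^{nH(a)}/K\le|T(a)|\le2^{nH(a)}.$$

*Proof.* Draw $n$ independent letters from the distribution $a/n$. With $0^0=1$, the resulting word has type $b$ with probability
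$$q(b)=\frac{n!}{n^n}\prod_i\frac{a_i^{\,b_i}}{b_i!}.$$
Passing from $m-1$ to $m$ multiplies $a_i^m/m!$ by $a_i/m$, so the $i$-th factor is largest at $b_i=a_i$. Thus $q(a)$ is the largest of at most $K$ probabilities with sum 1, and $1/K\le q(a)\le1$. Each word of type $a$ has probability $\prod_i(a_i/n)^{a_i}=2^{-nH(a)}$, so $q(a)=|T(a)|\,2^{-nH(a)}$. □

### 3.2 MIC vanishes in the limit exactly when $X$ and $Y$ are independent

We state the theorem first and prove its two halves in Sections 3.2.1 and 3.2.2. Its hypotheses include those of [1], where $X$ and $Y$ are continuous with values in $[0,1]$, $B(n)\to\infty$ and $B(n)=O(n^{1-\varepsilon})$.

**Theorem 1.** *Let $(X,Y)$ be any pair of real random variables, and suppose that $4\le B(n)=o(n)$.*

1. *If $X$ and $Y$ are independent, then $\mathrm{MIC}(D_n)\to0$ and $\mathrm{ApproxMIC}(D_n)\to0$ almost surely, and hence in probability.*
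2. *If $X$ and $Y$ are not independent, there is a constant $\zeta>0$ such that, almost surely, $\mathrm{MIC}(D_n)\ge\zeta$ for all large $n$.*

*Proof.* Part 1 is Proposition 3.4 together with Remark 2.2. Part 2 is Proposition 3.2. □

#### 3.2.1 One fixed grid detects dependence

**Proposition 3.2.** *If $X$ and $Y$ are not independent, there is a constant $\zeta>0$ such that, almost surely, $\mathrm{MIC}(D_n)\ge\zeta$ for all large $n$.*

*Proof.* The joint distribution function does not factor, so for some $x,y$ we have
$$\Pr[X\le x,\,Y\le y]\ne\Pr[X\le x]\Pr[Y\le y].$$
The indicators of $X\le x$ and $Y\le y$ therefore have positive mutual information, say $2\zeta$. Let $G$ be the 2-by-2 grid that they define. By the strong law of large numbers, its four cell frequencies converge almost surely to the four cell probabilities. Entropy is continuous, so almost surely $\mathrm{MIC}(D_n)\ge I(N_G)\to2\zeta$. □

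#### 3.2.2 No grid scores well on independent data

A grid labels each sample point by its column, and these labels respect the order of the $X_s$. The next lemma bounds the chance that a prescribed labeling does so.

**Lemma 3.3.** *For a word $u\in[k]^n$ of type $c$, let $E_u$ be the event that $X_s<X_t$ whenever $u_s<u_t$. Then $\Pr[E_u]\le1/|T(c)|$.*

*Proof.* The events $E_u$ with $u\in T(c)$ are equally likely, because permuting the $X_s$ preserves their joint distribution. They are also disjoint. Indeed, list the indices in order of nondecreasing $X_s$, breaking ties by index. If $E_u$ holds, the letters of $u$ are nondecreasing along this list. They must then be $c_1$ ones, followed by $c_2$ twos, and so on, which determines $u$. □

We now take a union bound over tables.

**Proposition 3.4.** *If $X$ and $Y$ are independent, then for every $n$ and every $\delta>0$,*
$$\Pr[\mathrm{MIC}(D_n)\ge\delta]\le B^2K^3\,2^{-n\delta}.\tag{1}$$
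*In particular, if $B(n)=o(n)$, then $\mathrm{MIC}(D_n)\to0$ almost surely.*

*Proof.* Fix a $k$-by-$\ell$ table $N$ with $k\ell\le B$, column sums $c$ and row sums $r$. Write each word in $T(N)$ as a pair $(u,v)$, where $u\in T(c)$ lists the first coordinates of its letters and $v\in T(r)$ lists the second. Define $F_v$ from the $Y_s$ as $E_u$ was defined from the $X_s$.

Suppose that $N_G=N$ for some grid $G$. Recording the column and row of each sample point gives a word $(u,v)\in T(N)$ for which both $E_u$ and $F_v$ hold. For each fixed $(u,v)$ these two events are independent, since one depends only on the $X_s$ and the other only on the $Y_s$. Summing over $T(N)$ and applying Lemma 3.3 and then Lemma 3.1, we obtain
$$\Pr[N_G=N\text{ for some }G]\le\frac{|T(N)|}{|T(c)|\,|T(r)|}\le K^2\,2^{n(H(N)-H(c)-H(r))}=K^2\,2^{-nI(N)}.\tag{2}$$

The denominator in Definition 2.1 is at least 1. So if $\mathrm{MIC}(D_n)\ge\delta$, some grid with at most $B$ cells has a table $N$ with $I(N)\ge\delta$. There are at most $B^2$ shapes $(k,\ell)$ and at most $K$ tables of each shape. Summing (2) over the tables with $I(N)\ge\delta$ proves (1).

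Finally, suppose that $\beta=B/n\to0$. The inequality $\binom mj\le(em/j)^j$ gives
$$\log K\le n\beta\log\bigl(e(1+1/\beta)\bigr)=o(n).$$
The right side of (1) is then $2^{-n\delta+o(n)}$, which is summable in $n$. The Borel–Cantelli lemma, applied with $\delta=1,\frac12,\frac13,\dots$, gives almost sure convergence. □

This completes the proof of Theorem 1.

*Remark 3.5.* Since $K\le(n+1)^B$, the right side of (1) is at most $n^{-2}$ when $n\delta=3B\log(n+1)+2\log(Bn)$. Independent data therefore satisfy $\mathrm{MIC}(D_n)=O(B(n)\log n/n)$ almost surely. For the default grid size this is $O(n^{-0.4}\log n)$.

#### 3.2.3 The condition $B(n)=o(n)$ cannot be relaxed

Theorem 2 of [1] shows that MIC fails to vanish on independent data when $B(n)=\Omega(n^{1+\varepsilon})$, and simulations there suggest that the transition occurs at linear growth. A variant of the two-row construction in [1] confirms this. The added observation is that a column with an odd number of points cannot be split evenly between two rows.

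**Theorem 2.** *Let $X$ and $Y$ be continuous, and suppose that $B(n)$ is not $o(n)$. Then there are a constant $\eta>0$ and a fixed infinite set of sample sizes $n$ for which $\mathrm{MIC}(D_n)\ge\eta$ almost surely. In particular, $\mathrm{MIC}(D_n)$ does not tend to 0 in probability, even when $X$ and $Y$ are independent.*

*Proof.* Choose $\gamma>0$ such that $B(n)\ge\gamma n$ for infinitely many $n$, and consider only those $n$. Fix an odd integer $m>2/\gamma$.

Almost surely the $X_s$ are distinct and the $Y_s$ are distinct. Form a grid $G$ with two rows holding $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ points, and with columns holding $m$ points each, except that the last may hold fewer. For large $n$ it has at least two columns and $2\lceil n/m\rceil\le B(n)$ cells.

Let $h$ be the binary entropy function. Within each full column, the row label has entropy at most $\theta=h\bigl(\frac{m-1}{2m}\bigr)<1$. The remaining column, if there is one, has entropy at most 1 and weight less than $m/n$. Mutual information is the entropy of the row minus its conditional entropy given the column, so
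$$\mathrm{MIC}(D_n)\ge I(N_G)\ge h\!\left(\frac{\lfloor n/2\rfloor}{n}\right)-\theta-\frac mn.$$
The right side tends to $1-\theta$, so we may take $\eta=(1-\theta)/2$. □

## References

[1] D. N. Reshef, Y. A. Reshef, H. K. Finucane, S. R. Grossman, G. McVean, P. J. Turnbaugh, E. S. Lander, M. Mitzenmacher, and P. C. Sabeti, "Detecting novel associations in large data sets," *Science*, vol. 334, no. 6062, pp. 1518–1524, 2011, and Supporting Online Material.

[2] Y. A. Reshef, D. N. Reshef, H. K. Finucane, P. C. Sabeti, and M. Mitzenmacher, "Measuring dependence powerfully and equitably," *Journal of Machine Learning Research*, vol. 17, pp. 1–63, 2016.

[3] J. Lazarsfeld and A. Johnson, "Consistency of the maximal information coefficient estimator," arXiv:2107.03836, 2021.

[4] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[5] A. Gretton and L. Györfi, "Consistent nonparametric tests of independence," *Journal of Machine Learning Research*, vol. 11, pp. 1391–1423, 2010.

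[6] G. Tusnády, "On asymptotically optimal tests," *The Annals of Statistics*, vol. 5, pp. 385–393, 1977.

[7] M. Boullé, "Data grid models for preparation and modeling in supervised learning," in *Hands-On Pattern Recognition: Challenges in Machine Learning*, vol. 1. Microtome, 2011.

[8] M. E. J. Newman, G. T. Cantwell, and J.-G. Young, "Improved mutual information measure for classification and community detection," arXiv:1907.12581, 2019.
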